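# The Price of Surplus Neurons in Confidence Intervals for Artificial Neural Networks

Claude

*Autonomous unpublished manuscript*

When none of the $k$ neurons of a network with $d$ inputs is redundant, the linearization interval for its value at a new input has length of order $(d/n)^{1/2}$. This article asks what length is possible when $s$ of the neurons are surplus. We assume one hidden layer, fixed $k$, bounded weights, normal errors, and a moment condition on the inputs. For every analytic symmetric sigmoid with bounded derivatives, an interval that is valid at a typical input for all $k$-neuron networks must have length at least of order $\min\{1,(d^\nu/n)^{1/2}\}$. Here $\nu=\max(s+1,2s-1)$ at a nonconstant network, and the worst-case exponent is at least $4k-1$. For the arctangent activation and standard normal inputs, we construct one interval, valid in finite samples, that attains all of these orders as $n\to\infty$ without knowing $s$. For the logistic activation with a large enough weight bound, the exponent is at least $2s$ once $s\ge3$. Finally, in a high-dimensional example with a large weight bound, one surplus logistic neuron drives the limiting coverage of the linearization confidence interval arbitrarily close to 0.

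KEY WORDS: Adaptation; Honest confidence interval; Lower bound; Nonlinear regression; Redundant network.

## 1. INTRODUCTION

An artificial neural network with one hidden layer applies an activation function $f$ to $k$ affine functions of the input $x\in\mathbb R^d$ and combines the results linearly:
$$g_\theta(x)=\alpha_0+\sum_{i=1}^k\alpha_if(u_i(x)),\qquad u_i(x)=\beta_i\cdot x+b_i. \tag{1}$$
We take $f$ to be a symmetric sigmoid,
$$f(-\infty)=0,\qquad f(\infty)=1,\qquad f(u)+f(-u)=1, \tag{2}$$
that is real analytic with each derivative bounded. Examples are the logistic function $1/(1+e^{-u})$ and the arctangent sigmoid $\frac12+\pi^{-1}\arctan u$.

Let $\mathcal G_k$ be the class of networks (1) with all $|\alpha_i|$, $|\beta_i|$, $|b_i|$ at most $B$, where $|\cdot|$ is the Euclidean norm. We observe $n$ iid pairs
$$Y_j=g(X_j)+\varepsilon_j,\qquad g\in\mathcal G_k, \tag{3}$$
with $\varepsilon_j\sim N(0,\sigma^2)$ independent of $X_j$. The confidence level is $1-\gamma$, where $0<\gamma<1/3$, and $\zeta$ is the upper $\gamma/2$ normal quantile.

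The parameter $\theta$ is unidentifiable, but $g_\theta(x)$ is not. Hwang and Ding (1997) used this observation to justify the linearization interval
$$g_{\hat\theta}(x)\pm t_n\hat\sigma\sqrt{S(x)},\qquad S(x)=\dot g(x)^{T}\Big\{\sum_{j=1}^n\dot g(X_j)\dot g(X_j)^{T}\Big\}^{-1}\dot g(x). \tag{4}$$
Here $\hat\theta$ is the least squares estimator, $\dot g$ is the gradient in $\theta$ at $\hat\theta$, $\hat\sigma^2$ is the residual mean square, and $t_n\to\zeta$ is a Student quantile. Their theory is pointwise in $\theta$. It concerns *irreducible* parameters, those for which no $\alpha_i$ or $\beta_i$ with $i\ge1$ vanishes and no two $u_i$ agree up to sign. In that case $nS(X_{n+1})$ tends to a variable with mean $k(d+2)+1$, so the length has order $(d/n)^{1/2}$.

In practice one does not know that all $k$ neurons are needed. We show that the cost of allowing for this is not governed by the number of weights. Suppose that the true network is nonconstant and that $s$ neurons are surplus. Under a moment condition on the inputs, an interval valid over $\mathcal G_k$ at a typical $x$ has length at least of order $\min\{1,(d^\nu/n)^{1/2}\}$, with the following exponents.

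| Surplus neurons $s$ | 0 | 1 | 2 | 3 | 4 | $s\ge2$ |
|---|---|---|---|---|---|---|
| Exponent $\nu$ | 1 | 2 | 3 | 5 | 7 | $2s-1$ |

These are the best exponents that hold for all sigmoids in our class, because they are attained, as $n\to\infty$, for the arctangent with standard normal inputs.

Earlier theory for redundant networks treats likelihood ratios and average prediction error (Fukumizu 2003; Watanabe 2009). The lower bounds of Klusowski and Barron (2017) and the honest confidence balls of Ohn (2026) also concern mean squared error. Closer to our question, Berner, Grohs, and Voigtlaender (2023) showed that uniform accuracy is far more expensive than mean squared accuracy for ReLU networks. Grohs and Trödler (2026) obtained related results for tanh networks in finite precision. Both works use bumps built from several hidden layers and bound the largest error over all inputs. Our bounds hold for one smooth hidden layer of fixed width, at a prescribed input and a prescribed true network. We know of no earlier determination of the order in $d$ for this problem.

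Section 2 gives the lower bounds, including one for prediction intervals. Section 3 constructs the interval that attains them. Section 4 shows by example that irreducibility cannot be dropped from the pointwise theory of (4) either. The longer proofs are in the Appendix.

## 2. LOWER BOUNDS FOR THE LENGTH

Write $\|h\|$ and $\langle h,\phi\rangle$ for the norm and inner product of $L^2$ under the input distribution. In this section we assume only that
$$E(e\cdot X)^{8k}\le K\quad\text{for every unit vector }e. \tag{5}$$
This holds, with $K$ free of $d$, for standard normal inputs and for inputs uniform on $[-1,1]^d$.

Throughout, $g^*$ is a network with $r\le k$ neurons whose parameter, marked by stars, is irreducible and satisfies the bounds $B$ strictly. The case $r=0$ is a constant. Put $s=k-r$ and
$$\nu=\max(s+1,\,2s-1)\ \text{ if }r\ge1,\qquad \nu=2s-1\ \text{ if }r=0. \tag{6}$$

**Definition 2.1.** (a) An interval $I$ computed from the data is *honest at $x$* if $P_g\{g(x)\in I\}\ge1-\gamma$ for every $g\in\mathcal G_k$.

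(b) Fix $M\ge1$. An input $x$ is *typical* if $\sqrt d/M\le|x|\le M\sqrt d$ and, for $1\le i\le r$,
$$|u_i^*(x)|\le M,\qquad |f^{(s+1)}(u_i^*(x))|\ge1/M.$$
In statements that do not involve $g^*$, only the condition on $|x|$ is imposed.

The zeros of $f^{(s+1)}$ are isolated. Hence a standard normal input is typical with probability tending to 1 as $M\to\infty$, uniformly in $d$.

The letters $c$ and $C$ denote positive constants. They may depend on $f,k,B,\sigma,\gamma,K,M$ and, when $g^*$ is involved, on the numbers $\alpha_i^*$, $b_i^*$, and $\beta_i^*\cdot\beta_j^*$. **They never depend on $n$, $d$, or $x$.**

The lower bounds come from the linear function
$$\ell(v)=x\cdot v/|x|^2.$$
It equals 1 at $x$, but it is of order $d^{-1/2}$ at a training input. Indeed, for typical $x$, (5) gives
$$\|\ell^\mu\|\le Cd^{-\mu/2},\qquad \mu\le4k. \tag{7}$$
Surplus neurons can imitate a high power of $\ell$ in two ways. They can cancel one another, as in the approximation of odd monomials by De Ryck, Lanthaler, and Mishra (2021, Lemma 3.1). They can also split a true neuron, as in the moment matching used for overfitted mixtures (Heinrich and Kahn 2018).

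**Lemma 2.2.** *Assume (5). Let $x$ be typical and $0<\Delta\le c$.*

*(a) There is a $g\in\mathcal G_k$ with $|g(x)-g^*(x)|=\Delta$ and $\|g-g^*\|\le C\Delta d^{-\nu/2}$.*

*(b) There are $g_0,g_1\in\mathcal G_k$ with $|g_1(x)-g_0(x)|=\Delta$ and $\|g_1-g_0\|\le C\Delta d^{-(4k-1)/2}$.*

*Proof.* Suppose that $F\not\equiv0$ is a network with one input, $m$ neurons, biases bounded by $B$, and a zero of order at least $\mu$ at the origin, where $\mu\le4k$. Because $F$ is bounded, $|F(t)|\le C|t|^\mu$ for all $t$. The slope of $\ell$ has norm at most $M$. By analyticity, we can therefore choose $t_0>0$ with $F(t_0)\ne0$ and so small that the slopes of $F(t_0\ell)$ are bounded by $B$. The network
$$h=\Delta F(t_0\ell)/F(t_0) \tag{8}$$
has $m$ neurons and output weights $O(\Delta)$. It satisfies $h(x)=\Delta$ and, by (7), $\|h\|\le C\Delta d^{-\mu/2}$.

We can always achieve $\mu=2m-1$. Let $(T\phi)(t)=\phi(2t)$ and
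$$F=\prod_{l=1}^{m-1}(T-2^{2l-1})\,(f-\tfrac12).$$
This network has $m$ neurons and zero biases. It is odd by (2), and the $l$th factor removes its Taylor coefficient of order $2l-1$. Its limit at $\infty$ is $\frac12\prod_l(1-2^{2l-1})\ne0$.

Taking $m=2k$ and writing $h=g_1-g_0$ proves (b). When $s\ge1$, taking $m=s$ and $g=g^*+h$ gives (a) with exponent $2s-1$.

It remains to obtain the exponent $s+1$ when $r\ge1$. Let $\lambda_j=j$ for $1\le j\le s$, and let $0<\lambda_0<1$. Choose the Lagrange weights $w_0,\dots,w_s$ for which $\sum_jw_jP(\lambda_j)=P(0)$ for all polynomials of degree at most $s$. As $\lambda_0\to0$, these weights tend to $(1,0,\dots,0)$. We may thus fix $\lambda_0$ so that all $|\alpha_1^*w_j|\le B$. Put
$$h_\tau=\alpha_1^*\Big\{\sum_{j=0}^sw_jf(u_1^*+\tau\lambda_j\ell)-f(u_1^*)\Big\}.$$
Then $g^*+h_\tau\in\mathcal G_k$ for $0\le\tau\le c$.

Expanding $\prod_j(\lambda-\lambda_j)$ shows that $\sum_jw_j\lambda_j^{s+1}=(-1)^s\prod_j\lambda_j\ne0$. Taylor's formula and the typicality of $x$ now give, for $0\le\tau\le c$,
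$$|h_\tau|\le C|\tau\ell|^{s+1},\qquad |h_\tau(x)|\ge c\tau^{s+1}.$$
Choose $\tau$ by continuity so that $|h_\tau(x)|=\Delta$, and apply (7). ∎

The two-point argument for interval length (Low 1997) turns the lemma into the following theorem. As in Cai, Low, and Xia (2013), length is assessed at an individual function while coverage is required over the class.

**Theorem 2.3.** *Assume (5), and let $x$ be typical. The following hold for all $n$ and $d$, even if $\sigma$ and the input distribution are known.*

*(a) Every interval $I$ that is honest at $x$ satisfies*
$$P_{g^*}\Big\{|I|\ge c\min\big(1,\sqrt{d^\nu/n}\big)\Big\}\ge1-3\gamma.$$

*(b) At some $g_0\in\mathcal G_k$, the same bound holds with $4k-1$ in place of $\nu$. Moreover, every estimator $\hat g$ satisfies*
$$\sup_{g\in\mathcal G_k}P_g\Big\{|\hat g(x)-g(x)|\ge c\min\big(1,\sqrt{d^{4k-1}/n}\big)\Big\}\ge\tfrac13.$$

*(c) Let $J$ be a prediction interval with $P_g(Y_{n+1}\in J\mid X_{n+1}=x)\ge1-\gamma$ for all $g\in\mathcal G_k$. If $n\le cd^\nu$, then $E_{g^*}|J|\ge2\zeta\sigma+c$.*

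*Proof.* Take $g$ from Lemma 2.2(a). By Pinsker's inequality, the laws of the data under $g$ and $g^*$ are at total variation distance at most $\sqrt n\|g-g^*\|/(2\sigma)$. This is at most $\gamma$ when $\Delta=c\min(1,\sqrt{d^\nu/n})$. Under $g^*$, the interval then contains both $g^*(x)$ and $g(x)$ with probability at least $1-3\gamma$. This proves (a).

The same argument applies to $g_0$ and $g_1$. Under at least one of them, an estimator errs by $\Delta/2$ or more with probability at least $(1-\gamma)/2$. This proves (b).

For (c), fix $\Delta$ at a small constant. Let $p$ be the average of the $N(g^*(x),\sigma^2)$ and $N(g(x),\sigma^2)$ densities. Let $\Psi(L)$ be the largest mass that $p$ gives to a set of Lebesgue measure $L$. The maximum is attained on a superlevel set. The function $\Psi$ is increasing, concave, and Lipschitz, and it depends only on $\Delta$ and $\sigma$.

A set of measure $2\zeta\sigma$ has mass at most $1-\gamma$ under each normal component, and equality cannot hold for both. Hence $\Psi(2\zeta\sigma)=1-\gamma-2\kappa$ for some $\kappa>0$. If $n\le cd^\nu$, then the total variation distance is at most $\kappa$, and Jensen's inequality gives
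$$1-\gamma-\kappa\le E_{g^*}\!\int_Jp\le\Psi(E_{g^*}|J|).$$
The claim follows. ∎

The length $2\zeta\sigma$ in (c) is what one could use if $g^*$ were known. With three surplus neurons, a conditionally valid prediction interval thus needs at least of order $d^5$ observations to approach it.

Requiring coverage only at irreducible parameters would not help. They are dense, and for closed intervals the coverage probability is upper semicontinuous in $\theta$, by Fatou's lemma and continuity of the model in total variation.

Logistic neurons can cancel to a higher order than symmetry alone provides.

**Theorem 2.4.** *Let $f$ be logistic. For every $m\ge3$, some network with one input and $m$ neurons has a zero of order exactly $2m$. Consequently, if $B\ge B_0(k)$, then Theorem 2.3 holds with $2s$ in place of $\nu$ when $s\ge3$, and with $4k$ in place of $4k-1$ when $k\ge2$.*

We do not determine the exact exponents for the logistic function.

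## 3. AN INTERVAL THAT ATTAINS THE BOUNDS

In this section $f$ is the arctangent sigmoid and $X\sim N(0,I_d)$. Let $\mathcal N$ consist of the networks with at most $2k$ neurons, slopes and biases bounded by $B$, and arbitrary output weights. It contains all differences of members of $\mathcal G_k$. Let $\mathcal H=\{h\in\mathcal N:\|h\|=1\}$.

A network can be located in $L^2$ to within $(d/n)^{1/2}$. Multiplying this radius by the ratio $d^{\nu/2}$ in Lemma 2.2 would miss the lower bound by a factor $\sqrt d$. We remove that factor by showing that the dangerous perturbations are detected by a bounded number of linear functionals, each estimable to within $n^{-1/2}$.

Let $H_m$ be the monic Hermite polynomial of degree $m$ for the standard normal law, and put $\bar x=x/|x|$. Define
$$\psi_0(v)=H_\nu(\bar x\cdot v),\qquad \psi_i(v)=H_\nu(\bar x\cdot v)f^{(s+1)}(u_i^*(v))\quad(1\le i\le r), \tag{9}$$
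and $\psi_\dagger(v)=H_{4k-1}(\bar x\cdot v)$.

**Theorem 3.1.** *Let $f$ be the arctangent sigmoid, let $X\sim N(0,I_d)$, and let $x$ be typical.*

*(a) There is a $\delta_d>0$, which may depend on $d$ and $g^*$, such that every $h=g-g^*$ with $g\in\mathcal G_k$ and $\|h\|\le\delta_d$ satisfies*
$$|h(x)|\le Cd^{\nu/2}\Big\{\max_{0\le i\le r}|\langle h,\psi_i\rangle|+\|h\|/\sqrt d\Big\}.$$

*(b) Every $h\in\mathcal N$ satisfies*
$$|h(x)|\le Cd^{(4k-1)/2}\big\{|\langle h,\psi_\dagger\rangle|+\|h\|/\sqrt d\big\}.$$

We obtain the interval by inverting tests based on residuals, a classical route to exact regions in nonlinear regression (Hartley 1964). Split the data into two halves of size $N=\lfloor n/2\rfloor$. On either half, put
$$Z(g,\phi)=\frac{|\sum_j\{Y_j-g(X_j)\}\phi(X_j)|}{[\sum_j\{Y_j-g(X_j)\}^2]^{1/2}},\qquad Z(g)=\sup_{\phi\in\mathcal H}Z(g,\phi),$$
with $0/0=0$. At the true $g$, the law of $Z(g)$ depends on neither $g$ nor $\sigma$. Let $q_N$ be its $1-\gamma/2$ quantile.

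1. On the first half, choose measurably a network $\tilde g\in\mathcal G_k$ with as few neurons as possible subject to $Z(\tilde g)\le N^{1/4}$. Take $\tilde g=0$ if there is none.
2. Form the functions (9) with $\tilde g$ in the role of $g^*$, and call them $\tilde\psi_i$. Together with $\psi_\dagger$, they make up a set $\mathcal T$ of at most $k+2$ functions.
3. On the second half, let $\mathcal C$ be the set of $g\in\mathcal G_k$ such that
$$Z(g)\le q_N\quad\text{and}\quad Z(g,\psi)\le\{2(k+2)/\gamma\}^{1/2}\|\psi\|\ \text{ for all }\psi\in\mathcal T.$$
4. Let $I_n(x)$ be the closed convex hull of $\{g(x):g\in\mathcal C\}$.

**Theorem 3.2.** *Let $f$ be the arctangent sigmoid and $X\sim N(0,I_d)$. Then $I_n(x)$ is honest at $x$ for every $n\ge2$, $x\ne0$, and $\sigma>0$. For each $\eta>0$ there is a $C$ such that, for every $d$ and every typical $x$,*
$$\liminf_{n\to\infty}P_{g^*}\Big\{|I_n(x)|\le C\sqrt{d^\nu/n}\Big\}\ge1-\eta, \tag{10}$$
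$$\liminf_{n\to\infty}\inf_{g\in\mathcal G_k}P_g\Big\{|I_n(x)|\le C\sqrt{d^{4k-1}/n}\Big\}\ge1-\eta. \tag{11}$$

Thus one interval, which uses neither $r$ nor $\sigma$, has the optimal order at each $g^*$ and in the worst case. The sample size from which these bounds apply may depend on $d$. We make no claim about the cost of computing the interval.

## 4. AN EXAMPLE

Honesty asks for coverage at a given input, uniformly over networks. One might hope that (4) remains valid at a reducible parameter in a weaker sense, with the network fixed and the coverage averaged over the new input. This fails with a single surplus neuron.

**Theorem 4.1.** *Let $f$ be logistic, $k=1$, $g^*=0$, and $X\sim N(0,I_d)$. Let $\hat\theta$ be a least squares estimator under the bounds $B$, and let $I_n^{\rm lin}(x)$ be the interval (4), defined arbitrarily if the matrix is singular. For every $\eta>0$ there is a $B_0$ such that, for each $B\ge B_0$,*
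$$\limsup_{d\to\infty}\ \limsup_{n\to\infty}\ P\{g^*(X_{n+1})\in I_n^{\rm lin}(X_{n+1})\}\le\eta.$$

The reason is that least squares makes the surplus neuron steep, because steep neurons offer more distinct shapes with which to fit the noise. The resulting error is proportional to the centered neuron. In high dimension, the width of (4) is essentially proportional to the derivative of the neuron, which is much smaller at most inputs.

## APPENDIX: PROOFS

We use two groups of standard facts.

**(F1)** Consider square-integrable functions indexed by a bounded subset of a Euclidean space. If they are Lipschitz in the index with a square-integrable Lipschitz constant, then they form a Donsker class and obey the uniform law of large numbers (van der Vaart 1998, Example 19.7).

**(F2)** Let $G$ be a bounded, separable, centered Gaussian process, with covering numbers $\mathsf N(\epsilon)$ in its $L^2$ metric. The inequalities of Sudakov and Dudley state that, with universal constants,
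$$c\,\epsilon\sqrt{\log\mathsf N(\epsilon)}\le E\sup G\le C\int_0^\infty\sqrt{\log\mathsf N(t)}\,dt.$$
By the Sudakov–Fernique inequality, a centered Gaussian process with a larger metric has a larger expected supremum. Also, $\operatorname{var}(\sup G)\le\sup\operatorname{var}(G)$. See Boucheron, Lugosi, and Massart (2013).

### A.1 Proof of Theorem 2.4

For a network $F$ with one input, let $c_l=F^{(l)}(0)$, viewed as a function of the weights. Call a parameter *regular of order $\mu$* if $c_1=\dots=c_{\mu-1}=0\ne c_\mu$ and the differentials of $c_1,\dots,c_{\mu-1}$ are linearly independent there. We construct a regular parameter of order $2m$ by induction on $m$. Subtracting $F(0)$ and using (8) then proves the theorem.

*Three neurons.* For a neuron $\alpha f(\lambda t+b)$ with $\lambda>0$, put
$$\kappa=\alpha\lambda f',\qquad a=\lambda(1-2f),\qquad w=2\lambda^2f',$$
where $f$ and $f'$ are evaluated at $\lambda t+b$. Because $\lambda^2=a^2+2w$, the values of $(\kappa,a,w)$ at $t=0$ are smooth coordinates ranging over $\mathbb R^2\times(0,\infty)$. Differentiation in $t$ gives $\kappa'=a\kappa$, $a'=-w$, and $w'=aw$. The $l$th derivative of the neuron is therefore $\kappa D_l(a,w)$, as follows.

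| $l$ | $D_l(a,w)$ | at $(3,4)$ | at $(4,2)$ | at $(5,2)$ |
|---|---|---|---|---|
| 1 | $1$ | 1 | 1 | 1 |
| 2 | $a$ | 3 | 4 | 5 |
| 3 | $a^2-w$ | 5 | 14 | 23 |
| 4 | $a^3-4aw$ | −21 | 32 | 85 |
| 5 | $a^4-11a^2w+4w^2$ | −251 | −80 | 91 |
| 6 | $a^5-26a^3w+34aw^2$ | −933 | −1760 | −2695 |

Take these three neurons with $\kappa=1,-2,1$. Then $c_1=\dots=c_5=0$ and $c_6=-108$.

Suppose that $\sum_{l\le5}e_l\,dc_l=0$. The derivatives in $w$ give $-e_3-4ae_4+(8w-11a^2)e_5=0$ at all three points. The values $-67,-160,-259$ of $8w-11a^2$ are not in arithmetic progression, so $e_3=e_4=e_5=0$. The derivatives in $\kappa$ then give $e_1=e_2=0$. The parameter is regular of order 6.

*Adding a neuron.* Write $f^{(l)}=\Pi_l(f)$, where $\Pi_1(y)=y(1-y)$ and $\Pi_{l+1}=y(1-y)\Pi_l'$. By Rolle's theorem and induction, $\Pi_l$ has degree $l+1$ and $l+1$ simple zeros in $[0,1]$. Thus $f^{(l)}$ has $l-1$ real zeros, all simple.

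Let $\vartheta_0$ be regular of order $\mu\ge6$, and let $b_0$ be a zero of $f^{(\mu+1)}$. Then $f^{(\mu)}(b_0)\ne0$ and $f^{(\mu+2)}(b_0)\ne0$. Add the neuron $\xi\delta^\mu f(t/\delta+b)$. For $\delta>0$, the first $\mu+1$ derivatives of the new network vanish at 0 exactly when
$$c_l(\vartheta)+\xi\delta^{\mu-l}f^{(l)}(b)=0\quad(l\le\mu),\qquad \delta c_{\mu+1}(\vartheta)+\xi f^{(\mu+1)}(b)=0.$$

At $\delta=0$ these equations have the solution $\vartheta_0$, $b_0$, and $\xi_0=-c_\mu(\vartheta_0)/f^{(\mu)}(b_0)\ne0$. Their Jacobian in $(\vartheta,\xi,b)$ is block triangular there. Its diagonal blocks are $d(c_1,\dots,c_{\mu-1})$, $f^{(\mu)}(b_0)$, and $\xi_0f^{(\mu+2)}(b_0)$, so it has full rank. The implicit function theorem gives nearby solutions, also of full rank, for small $\delta>0$. The derivative of order $\mu+2$, multiplied by $\delta^2$, tends to $\xi_0f^{(\mu+2)}(b_0)\ne0$. The new parameter is therefore regular of order $\mu+2$. ∎

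### A.2 Proof of Theorem 3.1

The slopes involved, together with $x$, span at most $2k+1$ dimensions. After rotating, and dropping or adding unused coordinates, we may work in $\mathbb R^{2k+1}$. There the $\beta_i^*$ can be taken to be fixed vectors determined by their inner products. All norms on polynomials of bounded degree are then equivalent, with constants free of $d$.

Write $\omega_j=(\beta_j,b_j)$ and $\mathrm i=\sqrt{-1}$. For nonconstant real affine functions $u$ and $u'$, the polynomials $1+\mathrm iu$ and $1+\mathrm iu'$ are proportional only if $u=u'$. Indeed, the slopes force the ratio to be real, and the real parts then force it to be 1.

**Lemma A.1.** *Let $h\in\mathcal N$ be a network on $\mathbb R^{2k+1}$, and let $e$ be a unit vector. Then $\partial_eh=P/Q$, where $Q=\prod_j(1+u_j^2)$, $\deg P\le4k-2$, and $\|P\|\le C\|h\|$. Consequently,*
$$\|\partial_eh\|\le C\|h\|,\qquad |h(v)|\le C(1+|v|)^{4k-1}\|h\|.$$

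*Proof.* The representation follows from $\pi f'(u)=1/(1+u^2)$. Gaussian integration by parts gives
$$\|P\|^2=\langle\partial_eh,PQ\rangle=\langle h,(e\cdot v)PQ-\partial_e(PQ)\rangle\le C\|h\|\,\|P\|,$$
because $Q$ has bounded degree and coefficients. Since $Q\ge1$, we obtain the bound on $\|\partial_eh\|$. We also obtain $|h(v)-h(0)|\le C(1+|v|)^{4k-1}\|h\|$. Averaging this over a normal $v$ shows that $|h(0)|\le C\|h\|$. ∎

**Lemma A.2.** *For each $\delta>0$, if $g\in\mathcal G_k$ and $\|g-g^*\|$ is small enough, then every $\omega_i^*$ is within $\delta$ of $\pm\omega_j$ for some neuron $j$ of $g$.*

*Proof.* Otherwise, compactness yields a representation of $g^*$ with no neuron at $\pm\omega_i^*$, for some $i$. Its derivative in the direction $\beta_i^*$ is a rational function with no pole along $1+\mathrm iu_i^*=0$. By irreducibility, the derivative of $g^*$ has such a pole. ∎

We now prove (a). Let $V$ be the span of the $\beta_i^*$. Write $x=z_0+Re$, where $z_0\in V$, $R\ge0$, and $e$ is a unit vector orthogonal to $V$. Put $\rho=1+R$ and $q=\nu-1$. Typicality gives
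$$|z_0|\le C,\qquad \rho\le C\sqrt d,\qquad |\bar x-e|\le C/\rho. \tag{A.1}$$
Write a general input as $v=z+te$ with $z\perp e$. For the neurons of $g$, put $\lambda_j=\beta_j\cdot e$ and $\epsilon=\max_j|\lambda_j|$. Since $\partial_eg^*=0$,
$$\partial_eh=\pi^{-1}\sum_{j=1}^k\frac{\alpha_j\lambda_j}{1+u_j^2}.$$

*Step 1: Grouping the neurons.* Fix $\delta>0$ so that the closed balls of radius $(k+3)\delta$ about the points $\pm\omega_i^*$ are disjoint and contain no point with zero slope. Step 4 imposes one more upper bound on $\delta$, depending only on $k$ and $g^*$. Choose $\delta_d$ so that Lemma A.2 applies with $\min(\delta,1/\rho)$.

For some $l\in\{1,\dots,k+1\}$, no $\omega_j$ has its distance from the set $\{\pm\omega_i^*\}$ in $(l\delta,(l+1)\delta]$. For $i\ge1$, let $J_i$ consist of the neurons within $l\delta$ of $\pm\omega_i^*$. Using (2), change their signs so that they lie near $\omega_i^*$. Let $J_0$ contain the remaining neurons. Then $|\omega_j\pm\omega_{j'}|\ge\delta$ for neurons in different groups.

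Each $J_i$ with $i\ge1$ is nonempty, so $|J_i|\le s+1$ and $|J_0|\le s$. If $J_i=\{j\}$ with $i\ge1$, then $|\lambda_j|\le1/\rho$.

*Step 2: Partial fractions.* Put
$$Q_0=\prod_{j\in J_0}(1+u_j^2),\qquad Q_i=\prod_{j\in J_i}(1+\mathrm iu_j)\quad(i\ge1).$$
Because $1/(1+u^2)=\operatorname{Re}\{1/(1+\mathrm iu)\}$, collecting terms within groups gives
$$\partial_eh=\operatorname{Re}\sum_{i=0}^r\frac{P_i}{Q_i},\qquad \deg P_0\le2|J_0|-2,\quad \deg P_i\le|J_i|-1. \tag{A.2}$$
Here $P_0$ is real, and it is zero if $J_0$ is empty. We claim that
$$\textstyle\sum_i\|P_i\|\le C\|h\|. \tag{A.3}$$

Consider the real-linear map $(P_0,\dots,P_r)\mapsto\operatorname{Re}\sum_iP_i/Q_i$ on all tuples with these degree bounds and with $P_0$ real. The polynomials $Q_0,Q_1,\bar Q_1,\dots,Q_r,\bar Q_r$ are pairwise coprime. If the image is zero, then $Q_i$ divides $P_i$ for $i\ge1$. As $\deg Q_i=|J_i|$, these $P_i$ vanish, and then so does $P_0$. The map is thus injective.

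It depends continuously on the hidden weights. For each of the finitely many groupings, these range over a compact set on which the separation in Step 1 holds. The smallest singular value is therefore bounded below. Lemma A.1 now gives (A.3).

By (6), every degree bound in (A.2) is at most $q$. The coefficient $p_i$ of $t^q$ in $P_i(z+te)$ is therefore a constant. Put $p=\max_i|p_i|$. Call a group *full* if its degree bound equals $q$, so that $p_i=0$ for the other groups.

If $s=0$, then $J_1,\dots,J_r$ are full singletons. If $s\ge1$, then a full group contains all of the surplus, and every other nonempty group is a singleton $J_i$ with $i\ge1$. In either case, each full group $J_i$ satisfies
$$\epsilon\le\epsilon_i+1/\rho,\qquad\text{where }\epsilon_i=\max_{j\in J_i}|\lambda_j|. \tag{A.4}$$

*Step 3: Growth toward $x$.* On the ray $z_0+te$, $t\ge0$, we have $|Q_i|\ge1$ for all $i$, and $|Q_i|\ge c(1+\epsilon_it)$ for a full group. For such a group,
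$$\int_0^R\frac{t^q\,dt}{|Q_i(z_0+te)|}\le\frac{C\rho^{q+1}}{1+\epsilon_i\rho}\le\frac{C\rho^{q+1}}{1+\epsilon\rho}.$$
The second inequality follows from (A.4). For $q\ge1$, the first holds because $t^q/(1+\epsilon_it)$ is increasing. For $q=0$ there are two cases. If $s=0$, then $\epsilon_i\rho\le1$ and the inequality is immediate. If $r=0$ and $k=1$, then it follows from $Q_0\ge c(1+\epsilon_0t)^2$.

By (A.3), the terms of degree less than $q$ in $t$ contribute at most $C\rho^q\|h\|$ to the integral of (A.2) over $[0,R]$. Lemma A.1 gives $|h(z_0)|\le C\|h\|$. Hence
$$|h(x)|\le C\rho^q\|h\|+\frac{C\rho^{q+1}p}{1+\epsilon\rho}. \tag{A.5}$$

*Step 4: Recovering the leading coefficients.* Put $\chi_0=1$ and $\chi_l=f^{(s+1)}(u_l^*)$ for $1\le l\le r$. These functions are bounded and do not depend on $t$. Let $T=\max_l|\langle h,H_{q+1}(t)\chi_l\rangle|$.

We have $|1/Q_i(z+te)-1/Q_i(z)|\le C\epsilon|t|$. Integration by parts, (A.3), and the orthogonality of $H_q$ to lower powers of $t$ give
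$$\begin{aligned}\langle h,H_{q+1}(t)\chi_l\rangle&=\langle\partial_eh,H_q(t)\chi_l\rangle\\&=q!\sum_iE\Big[\chi_l\operatorname{Re}\frac{p_i}{Q_i(z)}\Big]+O(\epsilon\|h\|).\end{aligned} \tag{A.6}$$
We deduce that
$$p\le C(T+\epsilon\|h\|). \tag{A.7}$$
If no group is full, then $p=0$. If $J_0$ is full, then it is the only full group. In that case take $l=0$ and use $E\{1/Q_0(z)\}\ge c$.

Otherwise $q=s$, and each full group has $s+1$ members. For such a group,
$$P_i=\pi^{-1}\sum_{j\in J_i}\alpha_j\lambda_j\prod_{j'\in J_i\setminus\{j\}}(1+\mathrm iu_{j'}),$$
so $p_i=\mathrm i^sa_i$ with $a_i$ real. The function $1/Q_i(z)$ is within $C_k\delta$ of $(1+\mathrm iu_i^*)^{-s-1}$ in $L^2$, where $C_k$ depends only on $k$. Also,
$$s!\operatorname{Re}\{\mathrm i^s(1+\mathrm iu)^{-s-1}\}=(-1)^s\pi f^{(s+1)}(u).$$
The main term of (A.6) is therefore
$$(-1)^s\pi\sum_{i\text{ full}}a_i\{\langle\chi_l,\chi_i\rangle+O(\delta)\},$$
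with the constant in $O(\delta)$ depending only on $k$.

The functions $\chi_1,\dots,\chi_r$ have distinct poles, so their Gram matrix is positive definite. For small enough $\delta$, each of its principal submatrices still has a bounded inverse after the perturbation. Letting $l$ range over the full groups proves (A.7).

*Step 5: Conclusion.* Insert (A.7) into (A.5) and use $\epsilon/(1+\epsilon\rho)\le1/\rho$. This gives
$$|h(x)|\le C(\rho^\nu T+\rho^{\nu-1}\|h\|).$$
By (A.1), $\|\psi_l-H_\nu(t)\chi_l\|\le C/\rho$. Thus $T\le\max_l|\langle h,\psi_l\rangle|+C\|h\|/\rho$, and (a) follows from $\rho\le C\sqrt d$.

When $r=0$, all neurons belong to $J_0$. The argument then uses neither the smallness of $\|h\|$ nor a bound on the output weights. Applying it with $2k$ neurons proves (b). ∎

### A.3 Proof of Theorem 3.2

*Coverage.* Condition on the first half. At the true $g$, symmetry and exchangeability of the errors give $EZ(g,\psi)^2=\|\psi\|^2$. By Markov's inequality, the constraints indexed by $\mathcal T$ fail with total probability at most $\gamma/2$. The constraint on $Z(g)$ fails with probability at most $\gamma/2$. Hence $g\in\mathcal C$ with probability at least $1-\gamma$.

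*The class $\mathcal H$.* Each $\phi\in\mathcal H$ has the form $F(Uv)$. Here $U$ is a $(2k+1)\times d$ matrix whose nonzero rows are orthonormal, and $F$ is a network of norm 1 on $\mathbb R^{2k+1}$. By Lemma A.1,
$$F(y)=F_\vartheta(y)=F(0)+\int_0^1\frac{y\cdot\mathbf P(\tau y)}{Q(\tau y)}\,d\tau,$$
where $\mathbf P$ is a vector of polynomials. The parameter $\vartheta$ lists $F(0)$, the coefficients of $\mathbf P$, and the hidden weights. It lies in a box whose size and dimension are bounded by $C$. Since $Q\ge1$ throughout this box,
$$|F_\vartheta(Uv)-F_{\vartheta'}(U'v)|\le C(1+|Uv|+|U'v|)^C\{|\vartheta-\vartheta'|+|(U-U')v|\}. \tag{A.8}$$

The $L^2$ norm of the right side is at most $C(|\vartheta-\vartheta'|+\|U-U'\|_{\rm F})$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm. As $\|U\|_{\rm F}^2\le2k+1$, the covering numbers of $\mathcal H$ are at most $(C/\epsilon)^{Cd}$ for $0<\epsilon\le2$.

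Let a subscript $N$ denote empirical norms and inner products on a half sample. Put
$$W(\phi)=N^{-1/2}\sum_j\varepsilon_j\phi(X_j),\qquad W^*=\sup_{\mathcal H}|W|,\qquad \sigma_N^2=N^{-1}\sum_j\varepsilon_j^2.$$
Fix $d$ and let $N\to\infty$. By (A.8) and (F1), $\|\phi\|_N\to1$ and $\langle\phi,\psi\rangle_N\to\langle\phi,\psi\rangle$ in probability, uniformly over $\phi\in\mathcal H$, for each fixed $\psi$ of polynomial growth. By (F1) and Dudley's inequality, $W^*$ converges in law to a variable with mean at most $C\sqrt d$. At the true network $Z=W^*/\sigma_N$, so $\limsup_Nq_N\le C\sqrt d$.

*Two inequalities.* Let $g_0$ be the true network, let $g\in\mathcal G_k$, and put $h=g-g_0$. The definition of $Z$ gives, for every $\phi$,
$$\sqrt N|\langle h,\phi\rangle_N|\le|W(\phi)|+Z(g,\phi)(\sigma_N+\|h\|_N). \tag{A.9}$$
With probability tending to 1, $\sigma_N\le2\sigma$ and $\frac12\le\|\phi\|_N^2\le2$ on $\mathcal H$. On this event, taking $\phi=h/\|h\|$ shows that
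$$\sqrt N\|h\|\le4W^*+8\sigma Z(g)\quad\text{whenever }Z(g)\le\sqrt N/8. \tag{A.10}$$

*The first half.* Under $g^*$, we have $Z(g^*)\le N^{1/4}$ with probability tending to 1. Then $\tilde g$ has at most $r$ neurons, and (A.10) gives $\|\tilde g-g^*\|=o_P(1)$. By Lemma A.2, $\tilde g$ has exactly $r$ neurons with probability tending to 1, and its hidden weights converge to the true ones up to order and sign. After relabeling and changing signs, $\|\tilde\psi_i-\psi_i\|=o_P(1)$. By independence and Markov's inequality, the same holds for the empirical norm on the second half.

*The second half.* The bound on $W^*$ and Chebyshev's inequality give a $C$ such that, with lower limiting probability at least $1-\eta$,
$$W^*\le C\sqrt d,\qquad \max_{\psi\in\mathcal T}|W(\psi)|\le C.$$
For large $N$, (A.10) and (A.9) then give, simultaneously for all $h=g-g^*$ with $g\in\mathcal C$,
$$\|h\|\le C\sqrt{d/N},\qquad |\langle h,\tilde\psi_i\rangle_N|\le C/\sqrt N.$$

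The difference between $\langle h,\tilde\psi_i\rangle_N$ and $\langle h,\psi_i\rangle$ is $o_P(1)\|h\|$, uniformly in $h$. Because $d$ is fixed, it follows that $|\langle h,\psi_i\rangle|\le C/\sqrt N$ outside a further event of vanishing probability, with $C$ still free of $d$. Also $\|h\|\le\delta_d$ for large $N$. Theorem 3.1(a) now proves (10).

For (11), use only $\psi_\dagger$ and Theorem 3.1(b). The required events involve only the $X_j$ and $\varepsilon_j$ of the second half, so their probabilities do not depend on the true network. ∎

### A.4 Proof of Theorem 4.1

*Step 1: A bound for steep neurons.* Let $u\sim N(b,a^2)$ with $a\ge2$. Put $m=Ef(u)$ and $D=1+(\zeta+1)a$. We claim that
$$P\{|f(u)-m|\le(\zeta+1)af'(u)\}\le\frac1a+\frac{\log(2aD^2)}{a\sqrt{2\pi}}. \tag{A.11}$$
By symmetry, assume that $m\le\frac12$. Since $f'=f(1-f)$, the event implies $f(u)\ge m/D$ and $1-f(u)\ge1/(2D)$. By Markov's inequality, $f(u)\le am$ except with probability $1/a$. Together these inequalities place $e^u=f(u)/\{1-f(u)\}$ in $[m/D,\,2Dam]$. Bounding the density of $u$ proves (A.11).

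Fix $A\ge2$ so that the right side of (A.11) is at most $\eta$ for all $a\ge A$.

*Step 2: The fitted neuron is steep.* Write the slope as $aw$, with $a\ge0$ and $|w|=1$. For standard normal $z$, let $\phi_{a,b}(z)$ be $f(az+b)$ standardized to mean 0 and variance 1. It is also the standardized form of
$$z\int_0^1f'(\tau az+b)\,d\tau,$$
which defines it at $a=0$. This representation shows that its first derivatives in $(a,b,z)$ are bounded by $C_B(1+z^2)$ for $a,|b|\le B$, where $C_B$ depends only on $B$.

Put $G_n(\phi)=\sigma^{-1}n^{-1/2}\sum_j\varepsilon_j\phi(X_j)$. By (F1), on the functions $\phi=\phi_{a,b}(w\cdot v)$ this process converges weakly to a Gaussian process $G(a,b,w)$ of unit variance. Unconstrained regression on $1$ and $\phi$ reduces the sum of squares by
$$\sigma^2\{G_n(1)^2+G_n(\phi)^2\}+o_P(1), \tag{A.12}$$
uniformly in $(a,b,w)$. Bounding the output weights cannot increase this reduction. For $a\ge A$, the unconstrained output weights are uniformly $O_P(n^{-1/2})$, so the bounds on them are inactive with probability tending to 1.

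Suppose first that $a\le A$, and write $u=az+b$. We have $\operatorname{sd}f(u)\ge E\{zf(u)\}=aEf'(u)$. Since $|(\log f')'|\le1$,
$$\|\phi_{a,b}'\|\le\frac{\|f'(u)\|}{Ef'(u)}\le\frac{\|e^{A|z|}\|}{Ee^{-A|z|}}=:K_A.$$
The constant $K_A$ does not depend on $B$. Expanding in Hermite polynomials and using $1-y^j\le j(1-y)$ for $|y|\le1$ gives
$$\|\phi_{a,b}(w\cdot v)-\phi_{a,b}(w'\cdot v)\|\le K_A|w-w'|.$$
The metric of $G$ on $\{a\le A\}$ is thus at most $K_A|w-w'|+C_B|(a,b)-(a',b')|$. Comparison with a Gaussian process that is linear in $(w,a,b)$ yields
$$E\sup_{a\le A}G\le\sqrt2K_A\sqrt d+C_B. \tag{A.13}$$

Next let $0<\delta<\frac12$. The unit sphere contains at least $(2\delta)^{-(d-1)/2}$ points with pairwise inner products at most $1-\delta$, as one sees by lifting a $\sqrt{2\delta}$-packing of the unit ball of $\mathbb R^{d-1}$. For two such points,
$$\frac{P(w\cdot X>\tau,\ w'\cdot X>\tau)}{P(w\cdot X>\tau)}\le\frac{P\{z>\tau(1-\delta/2)^{-1/2}\}}{P(z>\tau)}\to0\quad\text{as }\tau\to\infty.$$
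Moreover, $f(a(z-\tau))$ tends to $1\{z>\tau\}$ in $L^2$ as $a\to\infty$. Hence there are $a_1>A$ and $b_1$, free of $d$, for which the variables $G(a_1,b_1,w)$ at these points have correlations at most $\frac12$.

By Sudakov's inequality, their expected maximum is at least $c\{(d-1)\log(1/(2\delta))\}^{1/2}$. Choose $\delta$ so that this exceeds $(\sqrt2K_A+3)\sqrt d$ for all $d\ge2$, and put $B_0=\max(a_1,|b_1|)$.

Fix $B\ge B_0$. The suprema of $G$ and $-G$ have variance at most 1. By (A.13), with probability tending to 1 as $d\to\infty$,
$$\sup_{a\le A}|G|<(\sqrt2K_A+1)\sqrt d,\qquad \sup_wG(a_1,b_1,w)>(\sqrt2K_A+2)\sqrt d.$$
It follows from (A.12) that the fitted neuron satisfies
$$\hat a>A,\qquad |G_n(\hat\phi)|\ge\sqrt d,\qquad \hat\alpha_1\ne0 \tag{A.14}$$
with probability tending to 1 as first $n\to\infty$ and then $d\to\infty$.

*Step 3: Error and width at the new input.* Work on the event (A.14). Write $X_{n+1}=z\hat w+\xi$ with $\xi\perp\hat w$, and put $u=\hat az+\hat b$. Norms and moments below are conditional on the training data. We have $\hat\sigma\to\sigma$ in probability, and
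$$\sqrt n\,g_{\hat\theta}(X_{n+1})/\sigma=G_n(1)+G_n(\hat\phi)\,\phi_{\hat a,\hat b}(z)+o_P(1).$$

The quantity $S$ depends only on the span of the components of $\dot g$. This span has a basis made of two blocks. The first is $1,f(u),f'(u),zf'(u)$. These are linearly independent, since the limits at $\pm\infty$ eliminate the first two from any linear relation. The second block consists of the $d-1$ coordinates of $f'(u)\xi$, which are orthogonal to each other and to the first block.

By compactness, the Gram matrix is uniformly nonsingular for $A\le a\le B$ and $|b|\le B$. The uniform law of large numbers therefore gives
$$nS(X_{n+1})=L+|\xi|^2\frac{f'(u)^2}{\|f'(u)\|^2}+o_P(1),$$
where $L\ge0$ is the contribution of the first block and has conditional mean 4.

Divide the inequality that expresses coverage by $\sqrt d$, and use (A.14). Coverage implies
$$\frac{|f(u)-Ef(u)|}{\operatorname{sd}f(u)}\le\zeta\frac{f'(u)}{\|f'(u)\|}+R_{n,d},$$
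where $R_{n,d}\ge0$ tends to 0 in probability in the iterated limit. The Gaussian Poincaré inequality gives $\operatorname{sd}f(u)\le\hat a\|f'(u)\|$, and also $\operatorname{sd}f(u)\le1$. Hence
$$|f(u)-Ef(u)|\le\zeta\hat af'(u)+R_{n,d}.$$

Finally, $\hat af'(u)\ge f'(B|z|+B)$, a positive variable whose law is free of $n$ and $d$. Thus $R_{n,d}\le\hat af'(u)$ with probability tending to 1. Apart from events of vanishing probability, coverage therefore implies the event in (A.11) with $a=\hat a>A$. Its conditional probability is at most $\eta$. ∎

## REFERENCES

Berner, J., Grohs, P., and Voigtlaender, F. (2023), "Learning ReLU Networks to High Uniform Accuracy Is Intractable," *International Conference on Learning Representations*, arXiv:2205.13531.

Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities*, Oxford University Press.

Cai, T. T., Low, M. G., and Xia, Y. (2013), "Adaptive Confidence Intervals for Regression Functions Under Shape Constraints," *The Annals of Statistics*, 41, 722–750.

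De Ryck, T., Lanthaler, S., and Mishra, S. (2021), "On the Approximation of Functions by Tanh Neural Networks," *Neural Networks*, 143, 732–750.

Fukumizu, K. (2003), "Likelihood Ratio of Unidentifiable Models and Multilayer Neural Networks," *The Annals of Statistics*, 31, 833–851.

Grohs, P., and Trödler, M. (2026), "Limitations of Learning Tanh Neural Networks With Finite Precision," arXiv:2606.11104.

Hartley, H. O. (1964), "Exact Confidence Regions for the Parameters in Non-Linear Regression Laws," *Biometrika*, 51, 347–353.

Heinrich, P., and Kahn, J. (2018), "Strong Identifiability and Optimal Minimax Rates for Finite Mixture Estimation," *The Annals of Statistics*, 46, 2844–2870.

Hwang, J. T. G., and Ding, A. A. (1997), "Prediction Intervals for Artificial Neural Networks," *Journal of the American Statistical Association*, 92, 748–757.

Klusowski, J. M., and Barron, A. R. (2017), "Minimax Lower Bounds for Ridge Combinations Including Neural Nets," arXiv:1702.02828.

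Low, M. G. (1997), "On Nonparametric Confidence Intervals," *The Annals of Statistics*, 25, 2547–2554.

Ohn, I. (2026), "Adaptive Deep Credible Sets," arXiv:2612.34116.

van der Vaart, A. W. (1998), *Asymptotic Statistics*, Cambridge University Press.

Watanabe, S. (2009), *Algebraic Geometry and Statistical Learning Theory*, Cambridge University Press.
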